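# Keeping the Purification: Online Quantum State Learning from One Bit per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Jiang, Zhang, and Sun (2020) studied online quantum state learning with pure predictions, motivated by the cost of preparing and transporting them. We study the game in which the prediction really is transported. In each round the learner sends a $d$-dimensional system to an adversary, who applies an undisclosed two-outcome measurement and returns only the outcome. Learners without quantum memory have regret $\widetilde\Omega(\min\{T,d^{3/2}\sqrt T\})$, as we deduce from the recent lower bound for bandit PCA. We show that entanglement breaks this barrier. A learner that sends half of a pure state and keeps the other half achieves regret $O(d\sqrt{T\log T})$, for every horizon and against adaptive adversaries. We also prove that every quantum learner, with unlimited entanglement and memory, has regret $\Omega(\min\{T,d\sqrt T\})$ against some fixed measurement. This determines the minimax regret up to a factor $\sqrt{\log T}$. For $n$ qubits, the advantage of entanglement is $2^{n/2}$ up to logarithms.

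## Introduction

In online quantum state learning (Aaronson et al. 2018), a learner predicts $n$-qubit states and is scored by measurements that an adversary selects. Write $d=2^n$. Yang et al. (2020) brought two physical considerations into this model: predictions should be pure, because they may have to be prepared and sent, and labels should be single bits, because experiments produce outcomes. They obtained expected regret $O(d\sqrt T)$, and asked about the true dependence on $d$ and about lower bounds in other settings. When each measurement is disclosed as a matrix, the rank-one sketch of Carmon et al. (2019) gives regret $O(\sqrt{T\log d})$ for such linear losses.

A learner that sends its prediction to an unknown device receives no matrix, only one bit. With unentangled predictions, this is a single-shot version of **bandit PCA**. Kotłowski and Neu (2019) proved an $O(d^{3/2}\sqrt{T\log T})$ regret bound for that problem. Blanchard, Ostrovskii, and Saha (2026) showed that this is optimal up to logarithms against adaptive adversaries, even when the learner is told the exact outcome probability.

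However, a random pure prediction can be prepared in two ways. The learner can toss a coin and prepare the selected state, or it can keep the coin in superposition. The adversary receives the same density matrix in both cases. In the second case, its measurement leaves information in the system that the learner kept. We determine how much this information is worth.

First, we give a learner with regret at most $20d\sqrt{T\log T}$ (Theorem 1). It stores the retained systems for $d^2$ rounds and measures them jointly. A variant competes with the best state in hindsight against adaptive adversaries, at the cost of one more factor $\log T$ (Theorem 2).

Second, we prove an $\Omega(\min\{T,d\sqrt T\})$ lower bound for all quantum learners (Theorem 3). Classical arguments, such as that of Lattimore and Hao (2021) for bandit phase retrieval, do not cover these learners, which may produce good states without ever knowing their descriptions.

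Third, we show that entanglement must be stored across rounds to give this advantage. The $d^{3/2}\sqrt T$ barrier extends to learners that use entangled probes but keep only classical data between rounds (Theorem 4). At $T=d^{5/2}$, for example, our average regret is $\widetilde O(d^{-1/4})$, while theirs is $\Omega(1/\log d)$.

The closest earlier use of entangled probes is in tomography. Mele and Bittel (2025) learn a fixed two-outcome measurement from $O(d^2/\epsilon^2)$ uses. Exploring and then committing turns this into regret $O((dT)^{2/3})$, for a measurement that never changes. Quantum speedups for bandits, such as those of Wan et al. (2023), use coherent reward oracles, which are not available here. In the quantum bandits of Lumbreras, Haapasalo, and Tomamichel (2022), the roles are reversed: the state is unknown and the learner chooses the measurement.

Our joint measurement is a Gaussian form of the pretty good measurement of Haah et al. (2016). Pelecanos et al. (2025) related that measurement to random purification and computed the first two moments of its unbiased estimator on identical copies. The log-determinant regularizer is that of Kotłowski and Neu (2019). Adding an entropy term to absorb delay follows Zimmert and Seldin (2020). The main new step in the upper bound is a one-sided matrix comparison (Lemma 3), which lets these tools work together at every horizon.

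## Preliminaries

**States and measurements.** Let $\mathcal K$ be the set of $d\times d$ density matrices. A two-outcome measurement is a matrix $0\preceq E\preceq I$, and it returns 1 on $\omega$ with probability $\mathrm{Tr}(E\omega)$. We write $\langle A,B\rangle=\mathrm{Tr}(AB)$ for Hermitian matrices. Logarithms are natural, $d\ge2$, and $T\ge3$.

**Purification.** For $\omega\in\mathcal K$, let
$$|\omega\rangle\!\rangle=\sum_i\omega^{1/2}|i\rangle\otimes|i\rangle .$$
We call the first system the **probe** and the second the **ancilla**. The probe is in state $\omega$. If measuring the probe gives the outcome with POVM element $F$, the unnormalized state of the ancilla is
$$(\omega^{1/2}F\omega^{1/2})^{\mathsf T}.\tag{1}$$

**Divergences.** For positive definite $\omega,\omega'\in\mathcal K$ and $\eta,\beta>0$, define
$$D(\omega',\omega)=\frac{\mathrm{Tr}(\omega^{-1}\omega')-d-\log\det(\omega^{-1}\omega')}{\eta}+\frac{\mathrm{Tr}\,\omega'(\log\omega'-\log\omega)}{\beta}.$$
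This is the Bregman divergence of $-\eta^{-1}\log\det\omega+\beta^{-1}\mathrm{Tr}\,\omega\log\omega$. By the quantum Pinsker inequality, the second numerator is at least $\frac12\|\omega'-\omega\|_1^2$.

## Problem Description and Settings

Round $t$ has three steps.

1. The adversary secretly chooses $0\preceq E_t\preceq I$.
2. The learner sends a $d$-dimensional probe, which may be entangled with its memory.
3. The adversary measures the probe with $E_t$ and announces the outcome $x_t\in\{0,1\}$. The learner's loss is $x_t$.

The adversary knows the algorithm and the learner's entire classical record from earlier rounds. It may implement $E_t$ by coarse-graining a finer POVM and remember the finer outcome. It keeps no quantum system.

As in bandit PCA, the **regret** is
$$R_T=\max_{\rho\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(x_t-\mathrm{Tr}(E_t\rho)\big).$$
We also consider the **hindsight regret**
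$$R_T^*=\mathbb E\Big[\sum_{t=1}^Tx_t-\min_{\rho\in\mathcal K}\sum_{t=1}^T\mathrm{Tr}(E_t\rho)\Big]\ \ge\ R_T .$$
The two coincide when the sequence of measurements is fixed in advance.

This game includes the $L_1$ loss with labels $b_t\in\{0,1\}$ considered by Yang et al. (2020). Indeed, $|\mathrm{Tr}(E_t\omega)-b_t|$ is the probability that the outcome of $E_t$ differs from $b_t$, and testing for this disagreement is itself a two-outcome measurement.

## Our Results

We first construct the joint measurement and use it to design the learner. We then prove the two lower bounds.

### Measuring the Retained Halves

Let $\gamma$ be the law of a $d\times d$ matrix $Y$ with independent standard complex Gaussian entries. For $N\ge0$, put
$$\Omega=\int (YY^\dagger)^{\otimes N}\gamma(dY)\succ0 .$$
Let $\mathcal M_N$ be the POVM on $(\mathbb C^d)^{\otimes N}$ with elements
$$\Omega^{-1/2}(YY^\dagger)^{\otimes N}\Omega^{-1/2}\,\gamma(dY),$$
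whose reported outcome is $W=(YY^\dagger)^{\mathsf T}\succeq0$. Its Laplace transform has a closed form, even when the input states differ.

**Lemma 1.** *Apply $\mathcal M_N$ to $\tau_1^{\mathsf T}\otimes\cdots\otimes\tau_N^{\mathsf T}$, where $\tau_i\in\mathcal K$. For every Hermitian $A\succ-I$,*
$$\mathbb E\,e^{-\mathrm{Tr}(AW)}=\det(I+A)^{-d}\prod_{i=1}^N\mathrm{Tr}\big(\tau_i(I+A)^{-1}\big).$$

*Proof.* By unitary invariance of $\gamma$, the matrix $\Omega$ commutes with $U^{\otimes N}$ for every unitary $U$. For Hermitian $H$, the entire function $z\mapsto[(e^{zH})^{\otimes N},\Omega]$ therefore vanishes on the imaginary axis, and hence everywhere. So $\Omega$ commutes with $C^{\otimes N}$, where $C=(I+A^{\mathsf T})^{-1/2}$.

The substitution $Y=CY'$ turns $e^{-\mathrm{Tr}(AW)}\gamma(dY)$ into $\det(I+A)^{-d}\gamma(dY')$. The integral of $e^{-\mathrm{Tr}(AW)}$ against the POVM is thus
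$$\det(I+A)^{-d}\,\Omega^{-1/2}C^{\otimes N}\Omega\, C^{\otimes N}\Omega^{-1/2}=\det(I+A)^{-d}(C^2)^{\otimes N}.$$
Take its expectation in the input state. □

A **block** consists of $B=d^2$ rounds played with one state $\omega\succ0$. In each round the learner prepares a fresh copy of $|\omega\rangle\!\rangle$, sends the probe, and keeps the ancilla if $x_t=1$. At the end of the block it applies $\mathcal M_N$ to the $N$ retained ancillas and obtains $W$. With the sum taken over the block, define
$$G=\sum_tE_t,\qquad S=\omega^{1/2}G\omega^{1/2},\qquad \Xi=W-dI-S .$$
Then $0\preceq G\preceq BI$ and $\mathrm{Tr}\,S\le B$. Expectations in Lemmas 2–4 are conditional on the history before the block. The matrix $S$ is still random, because the adversary adapts within the block.

**Lemma 2.** *We have $\mathbb E\,\Xi=0$ and $\mathbb E\|\Xi\|_F^2\le3d^3$. Moreover, for every Hermitian $A\succ-I$,*
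$$\mathbb E\exp\Big(-\mathrm{Tr}(AW)+\mathrm{Tr}\big(SA(I+A)^{-1}\big)\Big)\le\det(I+A)^{-d}.\tag{2}$$

*Proof.* Let $\mathcal T$ be the adversary's full classical transcript of the block. Given $\mathcal T$, the ancillas are in a product state $\bigotimes_t\tau_t^{\mathsf T}$. Write $\sigma_t=\omega^{1/2}E_t\omega^{1/2}$, and let $\mathbb E_t$ denote expectation given $E_t$ and the earlier transcript. By (1),
$$\mathbb E_t[x_t\tau_t]=\sigma_t .$$

Put $A'=A(I+A)^{-1}$. Lemma 1 gives
$$\mathbb E[e^{-\mathrm{Tr}(AW)}\mid\mathcal T]=\det(I+A)^{-d}\prod_t\big(1-x_t\mathrm{Tr}(\tau_tA')\big).\tag{3}$$
The factor for round $t$ is positive and has $\mathbb E_t$-mean $1-\mathrm{Tr}(\sigma_tA')\le e^{-\mathrm{Tr}(\sigma_tA')}$. Multiplying each factor by $e^{\mathrm{Tr}(\sigma_tA')}$ and conditioning successively proves (2).

Let $M=\sum_tx_t\tau_t$. Expanding the logarithm of (3) to second order at $A=0$ gives $\mathbb E[W\mid\mathcal T]=dI+M$ and
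$$\mathrm{Var}(\mathrm{Tr}(AW)\mid\mathcal T)=d\,\mathrm{Tr}A^2+2\,\mathrm{Tr}(MA^2)-\sum_tx_t\big(\mathrm{Tr}(\tau_tA)\big)^2 .$$
Sum this over an orthonormal basis of the Hermitian matrices, for which $\sum A^2=dI$. We get
$$\mathbb E\big[\|W-dI-M\|_F^2\mid\mathcal T\big]=d^3+2d\,\mathrm{Tr}M-\sum_tx_t\|\tau_t\|_F^2 .$$
The matrix $M-S$ is determined by $\mathcal T$ and is a sum of martingale differences. It has mean zero, and $\mathbb E\|M-S\|_F^2\le\mathbb E\sum_tx_t\|\tau_t\|_F^2$. Adding these two uncorrelated contributions gives $\mathbb E\,\Xi=0$ and $\mathbb E\|\Xi\|_F^2\le d^3+2dB=3d^3$. □

The variance bound permits $\Xi$ to have negative eigenvalues of size $d^{3/2}$. This is too large for a log-determinant update when $T\ll d^3$. The next lemma removes the difficulty by shrinking $S$ slightly.

**Lemma 3.** *For $s>0$, let $\varepsilon$ be the least number in $[0,1]$ such that*
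$$W+sI\succeq(1-\varepsilon)S .$$
*Then $\mathbb E\,\varepsilon\le20d/s$.*

*Proof.* The number $\varepsilon$ exists because $W\succeq0$. We use a smoothing argument in the style of Oliveira (2016).

Fix $y\in(0,1)$ and let $J=(1-y)S-W$. If $\|u\|^2\le y$, then $(1+\|u\|^2)^{-1}\ge1-y$. So (2) with $A=uu^\dagger$ gives
$$\mathbb E\,e^{u^\dagger Ju}\le1 .$$
Average this inequality over the ball of radius $\sqrt y$ in $\mathbb C^d$.

For each realization of $J$, this ball contains the ball of radius $\sqrt y/2$ centered at a top eigenvector of $J$ of length $\sqrt y/2$. The smaller ball has relative volume $4^{-d}$. The mean of $u^\dagger Ju$ over it is
$$\frac y4\Big(\lambda_{\max}(J)+\frac{\mathrm{Tr}J}{d+1}\Big)\ge\frac y4\Big(\lambda_{\max}(J)-\frac{\mathrm{Tr}W}{d}\Big).$$
Jensen's inequality on the smaller ball now yields
$$\mathbb E\exp\Big(\frac y4\Big(\lambda_{\max}(J)-\frac{\mathrm{Tr}W}d\Big)\Big)\le4^d .$$
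If $\varepsilon>y$, then $\lambda_{\max}(J)>s$. Hence
$$\Pr(\varepsilon>y,\ \mathrm{Tr}W\le ds/2)\le\min\{1,4^de^{-ys/8}\}.$$
The integral of the right side over $y>0$ is $8(1+d\log4)/s\le16d/s$. Finally, $\mathbb E\,\mathrm{Tr}W\le2d^2$, so $\Pr(\mathrm{Tr}W>ds/2)\le4d/s$. □

### Learning with Purified Predictions

Algorithm 1 runs mirror descent once per block on the set $\mathcal K'=\{\omega\in\mathcal K:\omega\succeq I/(dT)\}$.

> **Algorithm 1** Mirror descent with purified predictions
>
> 1. **Input:** $T,\eta,\beta$. Set $\omega_1=I/d$ and $K=\lfloor T/d^2\rfloor$.
> 2. **for** $k=1$ to $K$ **do**
> 3. &emsp;Play one block with $|\omega_k\rangle\!\rangle$ and obtain $W_k$.
> 4. &emsp;Set $\widehat G_k=\omega_k^{-1/2}(W_k-dI)\,\omega_k^{-1/2}$.
> 5. &emsp;Set $\omega_{k+1}=\arg\min_{\omega\in\mathcal K'}\{\langle\widehat G_k,\omega\rangle+D(\omega,\omega_k)\}$.
> 6. **end for**
> 7. Use $|\omega_{K+1}\rangle\!\rangle$ in the remaining rounds.

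**Theorem 1.** *With $\eta=\frac19\sqrt{(\log T)/T}$ and $\beta=\frac1d\sqrt{(8\log d)/T}$, Algorithm 1 satisfies*
$$R_T\le20\,d\sqrt{T\log T}$$
*against every adaptive adversary.*

The proof divides each estimate between the two regularizers. The entropy handles $(1-\varepsilon)G$, and the log-determinant handles the rest. The learner does not need to know this decomposition. The matrix $\Delta$ below is zero in Theorem 1 and is used in Theorem 2.

**Lemma 4.** *Suppose $\eta d\le1/8$. In one block, define $\varepsilon$ as in Lemma 3 with $s=1/(4\eta)$, and put*
$$Z=\beta B^2/8+\eta\|\Xi\|_F^2+\varepsilon B .$$
*For every $0\preceq\Delta\preceq I/8$ and every $\omega'\in\mathcal K'$,*
$$\big\langle\widehat G-\eta^{-1}\omega^{-1/2}\Delta\omega^{-1/2},\ \omega-\omega'\big\rangle-D(\omega',\omega)\le Z+\eta^{-1}\mathrm{Tr}\Delta .$$
*Moreover, $\mathbb EZ\le\beta B^2/8+83\eta dB$.*

*Proof.* Let $X=\eta(\Xi+\varepsilon S)-\Delta$. The first argument of the inner product equals
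$$(1-\varepsilon)G+\eta^{-1}\omega^{-1/2}X\omega^{-1/2}.$$
By the definition of $\varepsilon$,
$$X=\eta\big(W-(1-\varepsilon)S-dI\big)-\Delta\succeq-\big(\tfrac14+\tfrac18+\tfrac18\big)I=-\tfrac12I .$$

Let $\delta=\|\omega-\omega'\|_1$. Since $0\preceq(1-\varepsilon)G\preceq BI$, this summand and the entropy part of $D$ together contribute at most
$$B\delta/2-\delta^2/(2\beta)\le\beta B^2/8 .$$

With $Q=\omega^{-1/2}\omega'\omega^{-1/2}$, the remaining terms are
$$\eta^{-1}\big[\mathrm{Tr}\,X(I-Q)-\mathrm{Tr}\,Q+d+\log\det Q\big].$$
Their maximum over $Q\succ0$ is attained at $Q=(I+X)^{-1}$. It equals $\eta^{-1}\mathrm{Tr}\,\phi(X)$, where $\phi(z)=z-\log(1+z)$.

Redefine $\phi(z)=\phi(-1/2)$ for $z<-1/2$. Then $\phi$ is 1-Lipschitz and $\phi(z)\le z^2$ on the whole real line. Adding a positive semidefinite matrix raises all ordered eigenvalues, by a total equal to its trace. Applying this to $\eta\varepsilon S$ and to $\Delta$ gives
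$$\mathrm{Tr}\,\phi(X)\le\mathrm{Tr}\,\phi(\eta\Xi)+\eta\varepsilon\,\mathrm{Tr}S+\mathrm{Tr}\Delta\le\eta^2\|\Xi\|_F^2+\eta\varepsilon B+\mathrm{Tr}\Delta .$$
This proves the inequality. Lemmas 2 and 3 give $\mathbb E\|\Xi\|_F^2\le3dB$ and $\mathbb E\varepsilon\le80\eta d$, which bounds $\mathbb EZ$. □

*Proof of Theorem 1.* We may assume $20d\sqrt{T\log T}\le T$. Then $\eta d\le1/8$ and $d^2\le T$.

Fix $\rho\in\mathcal K$ and put $\rho'=(1-1/T)\rho+I/(dT)\in\mathcal K'$. We have
$$D(\rho',\omega_1)\le D_0:=\frac{d\log T}\eta+\frac{\log d}\beta .$$
First-order optimality in step 5 and the three-point identity for Bregman divergences give
$$\langle\widehat G_k,\omega_{k+1}-\rho'\rangle\le D(\rho',\omega_k)-D(\rho',\omega_{k+1})-D(\omega_{k+1},\omega_k).\tag{4}$$
Add the inequality of Lemma 4 with $\Delta=0$ and $\omega'=\omega_{k+1}$, and sum over $k$:
$$\sum_k\langle\widehat G_k,\omega_k-\rho'\rangle\le D_0+\sum_kZ_k .$$

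The state $\omega_k$ is determined before block $k$, and $\widehat G_k-G_k=\omega_k^{-1/2}\Xi_k\omega_k^{-1/2}$ has conditional mean zero. So we may replace $\widehat G_k$ by $G_k$ in expectation. Replacing $\rho'$ by $\rho$ costs at most 1, and the leftover rounds cost at most $d^2-1$. Therefore
$$R_T\le\frac{d\log T}\eta+83\eta dT+\frac{\log d}\beta+\frac{\beta d^2T}8+d^2\le\Big(9+\frac{83}9+\frac1{\sqrt2}+1\Big)d\sqrt{T\log T}.$$
The constant is less than 20. □

Yang et al. (2020) tested their algorithms against an immediate-punishment adversary, which chooses the measurement that best distinguishes the current prediction from a target $\rho$. In our game, let $E_t$ project onto the positive eigenspace of the current prediction minus $\rho$. The excess loss over $\rho$ is then their trace distance. By Theorem 1 and convexity, the average prediction $\bar\omega$ satisfies
$$\mathbb E\,\tfrac12\|\bar\omega-\rho\|_1\le20d\sqrt{(\log T)/T}.$$
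Thus $\widetilde O(d^2/\epsilon^2)$ outcome bits suffice to learn $\rho$, although the learner sees neither $\rho$ nor any measurement.

### Competing with the Best State in Hindsight

To control $R_T^*$, we add the matrix bonus of Zimmert, Agarwal, and Kale (2022). Set $H_0=dI$ and
$$P_k=\big(I-\omega_k^{1/2}H_{k-1}\omega_k^{1/2}\big)_+,\qquad H_k=H_{k-1}+\omega_k^{-1/2}P_k\,\omega_k^{-1/2},$$
where $(\cdot)_+$ denotes the positive part. In step 5, replace $\widehat G_k$ by $\widehat G_k-(H_k-H_{k-1})/(8\eta)$.

**Theorem 2.** *With $\eta=1/(128\sqrt{T\log T})$ and $\beta$ as before, the modified algorithm satisfies $R_T^*=O(d\sqrt T\log^{3/2}T)$ against every adaptive adversary.*

*Proof.* We may assume $\mu:=d\sqrt{(\log T)/T}\le1/2$, so that $\eta d\le1/8$. For a unit vector $u$, let
$$h_k(u)=u^\dagger\omega_k^{-1}u,\qquad h(u)=\max_{k\le K}h_k(u)\in[d,dT].$$

*Effect of the bonus.* If $\omega_k^{1/2}H_{k-1}\omega_k^{1/2}$ has eigenvalues $a_i$, then $\omega_k^{1/2}H_k\omega_k^{1/2}$ has eigenvalues $\max\{a_i,1\}$. Hence $H_K\succeq H_k\succeq\omega_k^{-1}$, and
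$$\mathrm{Tr}P_k=\sum_i(1-a_i)_+\le\log\det H_k-\log\det H_{k-1}.$$
Let $\rho'=(1-1/T)uu^\dagger+I/(dT)$. Apply (4) to the modified estimates, and Lemma 4 with $\Delta=P_k/8$. Summing gives
$$\sum_k\langle\widehat G_k,\omega_k-\rho'\rangle\le D_0+\sum_kZ_k+\frac{2\log\det(H_K/d)+d-\mathrm{Tr}(H_K\rho')}{8\eta}.$$
We have $\mathrm{Tr}(H_K\rho')\ge(1-1/T)h(u)+\mathrm{Tr}(H_K/d)/T$. Also $2\log a-a/T\le2\log(2T)-2$ for all $a>0$. Therefore
$$\sum_k\langle\widehat G_k,\omega_k-\rho'\rangle\le D_0+\sum_kZ_k+\frac{2d\log(2T)-(1-1/T)h(u)}{8\eta}.\tag{5}$$

*Estimation error.* Fix $u$ and $\kappa\ge d$, and put $\lambda=\mu/\kappa$. In a block with $h_k=h_k(u)\le\kappa$, apply (2) with $A=-\lambda\,\omega_k^{-1/2}uu^\dagger\omega_k^{-1/2}$. Since $\lambda h_k\le1/2$ and $u^\dagger G_ku\le B$, we obtain, conditionally on the past,
$$\mathbb E\,e^{\lambda u^\dagger(\widehat G_k-G_k)u}\le e^{2\lambda^2h_kB+d\lambda^2h_k^2}\le e^{3d\mu^2}.$$
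The event $h_k\le\kappa$ is determined before block $k$, and $3Kd\mu^2\le3d\log T$. By Markov's inequality, with probability at least $1-T^{-5d}$,
$$\sum_{k:\,h_k\le\kappa}u^\dagger(\widehat G_k-G_k)u\le\frac{8d\log T}{\lambda}=8\kappa\sqrt{T\log T}.$$
Take a union bound over a $1/T$-net of the unit sphere, of size at most $(3T)^{2d}\le T^{4d}$, and over the at most $T$ values $\kappa=2^jd$ with $0\le j\le\lceil\log_2T\rceil$. With probability at least $1-1/T$, every $u$ in the net satisfies
$$\sum_ku^\dagger(\widehat G_k-G_k)u\le16h(u)\sqrt{T\log T}=\frac{h(u)}{8\eta}.\tag{6}$$

*Conclusion.* Let $\Lambda=\sum_k\langle\omega_k^{-1}/(dT)-I,\ \Xi_k\rangle$. This martingale does not depend on $u$. Its coefficient matrices have operator norm at most 1, so $\mathbb E\Lambda^2\le3Kd^4\le3d^2T$. We have
$$\sum_k\langle G_k-\widehat G_k,\ \omega_k-\rho'\rangle=\Lambda+(1-1/T)\sum_ku^\dagger(\widehat G_k-G_k)u .$$
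Add this to (5). On the event (6), the terms in $h(u)$ cancel for every point of the net.

The failure event, the net approximation, and the mixing with $I/d$ each cost $O(1)$ in expectation. Hence
$$R_T^*\le D_0+\sum_k\mathbb EZ_k+\frac{d\log(2T)}{4\eta}+\mathbb E|\Lambda|+d^2+O(1)=O(d\sqrt T\log^{3/2}T).\qquad\square$$

### A Lower Bound for All Quantum Learners

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every quantum learner and every $T$, there is a unit vector $v$ such that the fixed measurement $E_t=I-\frac14vv^\dagger$ forces*
$$R_T\ge c\min\{T,\ d\sqrt T\}.$$

The idea is to implement this measurement while secretly putting half of the probes on a shelf. If the regret is small, the shelved probes are close to $v$ and determine it accurately. But the information about $v$ that enters the experiment is itself bounded by the regret.

The information bound adapts the channel-extension method (Fujiwara and Imai 2008; Demkowicz-Dobrzański and Maccone 2014). We compare the two bounds by the integration by parts behind the van Trees inequality (Gill and Levit 1995).

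*Proof.* Let $m=d-1$, and let $e_0,\dots,e_m$ be the standard basis. For $\theta\in[-m^{-1/2},m^{-1/2}]^m$, put
$$v=\frac{e_0+\sum_j\theta_je_j}{\sqrt{1+\|\theta\|^2}},\qquad P=I-vv^\dagger .$$
Let $\omega_t$ now denote the unconditional state of the probe in round $t$, and set $L(\theta)=\sum_t\mathrm{Tr}(P\omega_t)$. The regret is $L(\theta)/4$.

*Step 1: the shelf.* With probability $1/2$, put the probe untouched on the shelf and announce 1. Otherwise, put a blank state $|\varnothing\rangle\perp\mathbb C^d$ on the shelf, measure the probe with
$$F_0=\tfrac12vv^\dagger,\qquad F_1=I-F_0,$$
and announce the outcome. To the learner, this is exactly the measurement $I-\frac14vv^\dagger$. The shelf exists only in the analysis.

A dilation, with registers for the outcome, the shelf, and the environment, is
$$V\psi=\frac1{\sqrt2}|1\rangle|\psi\rangle|\bot\rangle+\frac1{\sqrt2}\sum_{x=0}^1|x\rangle|\varnothing\rangle\,|x,F_x^{1/2}\psi\rangle .$$
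Here the three environment sectors are mutually orthogonal. Dilate the learner's operations as well, by isometries independent of $\theta$. Let $\Psi$ be the final pure state, and write $\langle O\rangle=\Psi^\dagger O\Psi$. The $t$-th shelf register is in state $\frac12\omega_t\oplus\frac12|\varnothing\rangle\langle\varnothing|$.

*Step 2: regret bounds information.* Let $w_j=\partial_jv=Pe_j/\sqrt{1+\|\theta\|^2}$, so that $\sum_jw_jw_j^\dagger\preceq P$. Define
$$C_{j,x}=\frac{(-1)^x}{\sqrt2}\,vw_j^\dagger,\qquad V_j'\psi=\frac1{\sqrt2}\sum_x|x\rangle|\varnothing\rangle\,|x,C_{j,x}\psi\rangle .$$
For both outcomes $F_x^{1/2}v=v/\sqrt2$, and therefore
$$F_x^{1/2}C_{j,x}+C_{j,x}^\dagger F_x^{1/2}=\partial_jF_x .$$
Thus the $j$-th derivative of the channel $\rho\mapsto\mathrm{Tr}_{\rm env}(V\rho V^\dagger)$ is $\rho\mapsto\mathrm{Tr}_{\rm env}(V_j'\rho V^\dagger+V\rho V_j'^\dagger)$. Direct computation also gives
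$$V^\dagger V_j'=0,\qquad V_j'^\dagger V_j'=\tfrac12w_jw_j^\dagger .$$

Let $\Psi_{j,t}$ be obtained from $\Psi$ by replacing $V$ with $V_j'$ in round $t$, and let $\Psi_j=\sum_t\Psi_{j,t}$. For $s<t$, the inner product of $\Psi_{j,s}$ and $\Psi_{j,t}$ vanishes: the isometries after round $t$ cancel, leaving a factor $V^\dagger V_j'$. Also $\|\Psi_{j,t}\|^2=\frac12w_j^\dagger\omega_tw_j$. With the product rule for channels, this shows that for every fixed observable $O$ on the shelf,
$$\partial_j\langle O\rangle=2\,\mathrm{Re}\,\Psi^\dagger O\Psi_j,\qquad\sum_j\|\Psi_j\|^2\le L/2 .\tag{7}$$

*Step 3: the shelf locates $v$.* Let $f_j=e_j-\theta_je_0$. These vectors are orthogonal to $v$ and have Gram matrix $I+\theta\theta^{\mathsf T}\preceq2I$. Hence $\sum_jf_jf_j^\dagger\preceq2P$. Define
$$A_j=\sum_t(e_0f_j^\dagger)^{(t)},\qquad O_j=\tfrac12(A_j+A_j^\dagger),\qquad\Pi=\sum_t(e_0e_0^\dagger)^{(t)}.$$
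The superscript indicates the $t$-th shelf register, and each summand is extended by zero on the blank state.

Operators on different registers commute, so $[A_j,A_j^\dagger]\preceq\|f_j\|^2T\,I\preceq2T\,I$. Cauchy–Schwarz gives $A_j^\dagger A_j\preceq T\sum_t(f_jf_j^\dagger)^{(t)}$. Since $O_j^2\preceq A_j^\dagger A_j+\frac12[A_j,A_j^\dagger]$, we obtain
$$\sum_j\langle O_j^2\rangle\le T(L+m).\tag{8}$$
This holds however the shelved probes are entangled.

Next, $|e_0^\dagger v|^2\ge\frac12$ and $\|Pe_0\|^2\le\frac12$. The inequality $|a+b|^2\ge\frac12|a|^2-|b|^2$ then gives
$$e_0e_0^\dagger\succeq\tfrac14vv^\dagger-\tfrac12P=\tfrac14I-\tfrac34P .$$
Therefore
$$\langle\Pi\rangle\ge(T-3L)/8 .\tag{9}$$

*Step 4: integration by parts.* Give $\theta$ the density
$$q(\theta)=\prod_j\sqrt m\,\cos^2(\pi\sqrt m\,\theta_j/2).$$
It vanishes on the boundary of the cube and satisfies $\int\|\nabla q\|^2/q=\pi^2m^2$. Let $\bar L=\int qL$.

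We have $\partial_jO_j=-\Pi$ and $\int\partial_j(q\langle O_j\rangle)=0$. With (7), these give
$$m\int q\langle\Pi\rangle=\sum_j\int\Big((\partial_jq)\langle O_j\rangle+2q\,\mathrm{Re}\,\Psi^\dagger O_j\Psi_j\Big).$$
By Cauchy–Schwarz and (7)–(9),
$$\frac{m(T-3\bar L)}8\le\sqrt{T(\bar L+m)}\,\Big(\pi m+\sqrt{2\bar L}\Big).$$
If $\bar L>T/6$, we are done. Otherwise, squaring yields
$$m^2T/256\le(\bar L+m)(20m^2+4\bar L).$$
When $T>12288m$, this forces $\bar L>m$, so the right side is at most $40m^2\bar L+8\bar L^2$. Hence
$$\bar L\ge\min\{T/20480,\ m\sqrt T/64\}.$$
Some $\theta$ has $L(\theta)\ge\bar L$, which proves the theorem for these horizons.

If $T\le12288m$, choose an integer $r$ with $12288m<rT\le24576m$ and run the learner afresh $r$ times. This multiplies its regret against each fixed measurement by $r$. The bound just proved is $\Omega(rT)$ in this range, so the original regret is $\Omega(T)$. □

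By Theorems 1 and 3, an arbitrary adaptive adversary can force at most $O(\sqrt{\log T})$ times the minimax regret of a fixed rank-one test.

### Learners without Quantum Memory

Call a learner **memoryless** if it keeps only classical data between rounds. Within a round it may entangle the probe with an ancilla and measure the ancilla after seeing $x_t$. We use the following result, which is the case $r=d$ of Theorem 2 of Blanchard, Ostrovskii, and Saha (2026).

**Fact.** *Consider any algorithm that chooses unit vectors $w_t\in\mathbb R^d$ and observes $w_t^{\mathsf T}G_tw_t$. There is an adaptive adversary, choosing real symmetric $0\preceq G_t\preceq I$ before seeing $w_t$, for which*
$$\max_{\|w\|=1}\mathbb E\sum_t\big(w^{\mathsf T}G_tw-w_t^{\mathsf T}G_tw_t\big)\ge\Gamma(d,T):=\frac{c_0\min\{T,\ d^{3/2}\sqrt{T/\log(ed)}\}}{\log(eT)},$$
*where $c_0>0$ is an absolute constant.*

**Theorem 4.** *For every memoryless learner, some adaptive adversary forces $R_T\ge\Gamma(d,T)/2$.*

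*Proof.* Fix the learner's classical record, and let $\omega$ be the state of its next probe. Write $E^{(1)}=E$ and $E^{(0)}=I-E$. The outcome $x$ and the new record $z$ have joint law $\mathrm{Tr}(E^{(x)}Q_x(dz))$, where $Q_0$ and $Q_1$ are positive matrix-valued measures of total mass $\omega$.

For real $E$, only the real parts of $Q_0$ and $Q_1$ matter. Diagonalizing them gives probability measures $q_x$ such that
$$\mathrm{Re}\,Q_x(dz)=\int ww^{\mathsf T}q_x(dz,dw),$$
where $w$ ranges over real unit vectors.

Define a classical algorithm as follows. It draws a fair bit $g$, draws $(z,w)\sim q_g$, and plays $w$. Using its feedback, it draws a bit $x$ of mean $w^{\mathsf T}Ew$, where $E=I-G_t$. If $x=g$, it *accepts* the round and changes the record to $z$. Otherwise it leaves the record unchanged.

Given the past and $E$, this algorithm has expected loss $\mathrm{Tr}(E\omega)$, and
$$\Pr(\text{accept},x,dz)=\tfrac12\mathrm{Tr}(E^{(x)}Q_x(dz)).$$
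So it accepts with probability exactly $1/2$, and an accepted round has the law of a true round of the memoryless learner.

Take the adversary that the Fact provides for this algorithm. Our adversary runs it internally and tosses a fair coin after each choice of $E$.

- On heads, it plays $E$ against the real learner and sees $(x,z)$. It then samples $w$ from its conditional law given acceptance and $(x,z)$.
- On tails, it plays no real round and samples $w$ from its conditional law given rejection.

Both laws are determined by $E$ and the learner's record. In either case, it passes $w$ to the internal adversary. After $T$ internal rounds, it fills the remaining real rounds with $E=0$.

The internal game has the same law as the game against the classical algorithm. Each coin is independent of the past and of $E$. Hence the expected regret of the real learner against any fixed real unit vector is half that of the classical algorithm. □

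## Summary and Future Work

When predictions are physically sent and only outcomes come back, the minimax regret lies between $c\min\{T,d\sqrt T\}$ and $20d\sqrt{T\log T}$. The upper bound uses pure states on $2n$ qubits and stores at most $d^2$ ancillas. For $T\ge d^3$, learners without quantum memory lose a further factor $\sqrt d$, up to logarithms.

We have not determined whether the factor $\sqrt{\log T}$ is necessary. Our upper bounds also assume that the adversary stores only classical data, since Lemma 2 needs the ancillas to be in a product state given its transcript. Extending them to adversaries with quantum memory is a natural next step.

## References

Aaronson, S.; Chen, X.; Hazan, E.; Kale, S.; and Nayak, A. 2018. Online learning of quantum states. In *NeurIPS*.

Blanchard, M.; Ostrovskii, D.; and Saha, A. 2026. Bandit PCA with minimax optimal regret. arXiv:2607.10936.

Carmon, Y.; Duchi, J. C.; Sidford, A.; and Tian, K. 2019. A rank-1 sketch for matrix multiplicative weights. In *COLT*.

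Demkowicz-Dobrzański, R., and Maccone, L. 2014. Using entanglement against noise in quantum metrology. *Physical Review Letters* 113:250801.

Fujiwara, A., and Imai, H. 2008. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *Journal of Physics A* 41:255304.

Gill, R. D., and Levit, B. Y. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

Haah, J.; Harrow, A. W.; Ji, Z.; Wu, X.; and Yu, N. 2016. Sample-optimal tomography of quantum states. In *STOC*.

Kotłowski, W., and Neu, G. 2019. Bandit principal component analysis. In *COLT*.

Lattimore, T., and Hao, B. 2021. Bandit phase retrieval. In *NeurIPS*.

Lumbreras, J.; Haapasalo, E.; and Tomamichel, M. 2022. Multi-armed quantum bandits: Exploration versus exploitation when learning properties of quantum states. *Quantum* 6:749.

Mele, A. A., and Bittel, L. 2025. Optimal learning of quantum channels in diamond distance. arXiv preprint.

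Oliveira, R. I. 2016. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166:1175–1194.

Pelecanos, A.; Spilecki, J.; Tang, E.; and Wright, J. 2025. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

Wan, Z.; Zhang, Z.; Li, T.; Zhang, J.; and Sun, X. 2023. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. In *AAAI*.

Yang, F.; Jiang, J.; Zhang, J.; and Sun, X. 2020. Revisiting online quantum state learning. In *AAAI*.

Zimmert, J.; Agarwal, N.; and Kale, S. 2022. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. In *COLT*.

Zimmert, J., and Seldin, Y. 2020. An optimal algorithm for adversarial bandits with arbitrary delays. In *AISTATS*.
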